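# Norm Convergence with Arbitrarily Varying Operator Step Sizes for Sectorial Generalized Equilibrium Problems: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang showed that the scalar step sizes of the Takahashi–Takahashi algorithm need no condition on their increments. We determine when this remains true for self-adjoint operator steps $aI\preceq\Lambda_n\preceq bI$, for a solvable generalized equilibrium problem without an additional fixed point constraint. Suppose that the forward mapping is $\nu$-inverse strongly monotone and that the monotone operator of the problem is sectorial with angle $\theta<\pi/2$. If $1/b-1/\nu>\tan^2(\theta/2)/a$, then the iteration with slowly vanishing anchor weights converges in norm for every such sequence $(\Lambda_n)$. The resulting threshold $\cot^2(\theta/2)$ for $b/a$ cannot be raised. Conversely, convergence for all constant perturbations in the range of the operator and all equivalent inner products forces sectoriality. The proof rests on a sharp, dimension-free bound for the circulation of a sectorial maximal monotone operator around a polygon.

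## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$. Given a monotone bifunction $F:C\times C\to\mathbb R$ and a $\nu$-inverse strongly monotone mapping $A:C\to\mathcal H$, the generalized equilibrium problem asks for $x^*\in C$ such that

$$F(x^*,y)+\langle Ax^*,y-x^*\rangle\ge0,\qquad\forall y\in C.\tag{1}$$

We write $\Omega$ for its solution set.

Takahashi and Takahashi [1] solved (1), jointly with a fixed point problem for a nonexpansive mapping, by an anchored forward-backward iteration. Their step sizes satisfy $0<a\le\lambda_n\le b<2\nu$ and $|\lambda_{n+1}-\lambda_n|\to0$. Zhang and Wang [2] proved that the last requirement can be dropped, so scalar steps may jump freely within $[a,b]$.

The step is often an operator instead: a preconditioner is updated, or each player of a game chooses a separate step size. We therefore consider the iteration that starts at $x_0\in C$ and defines $x_{n+1}\in C$ by

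$$F(x_{n+1},y)+\langle Ax_n+\alpha_n(x_n-u),\,y-x_{n+1}\rangle+\langle y-x_{n+1},\Lambda_n^{-1}(x_{n+1}-x_n)\rangle\ge0,\qquad\forall y\in C.\tag{2}$$

Here $u\in\mathcal H$ is the anchor and the $\Lambda_n$ are self-adjoint operators with

$$aI\preceq\Lambda_n\preceq bI,\qquad 0<a\le b.\tag{3}$$

For operator steps, the standard theory still restricts the increments. Parente, Lotito and Solodov [3] and Combettes and Vũ [4] use conditions such as $(1+\eta_n)\Lambda_{n+1}\succeq\Lambda_n$ with $\sum\eta_n<\infty$, and recent work on learned metrics relies on the same framework [5]. For minimization, Salzo [6] also allows metrics that become asymptotically scalar. In finite dimensions, the Kurdyka–Łojasiewicz inequality permits arbitrary bounded metrics [7]. These last two results use an objective function, which problem (1) does not have.

We show that the increments can be left free exactly to the extent measured by an angle. Problem (1) is the inclusion $0\in Tx^*$ for a maximal monotone operator $T$. A bounded linear $T$ is $\theta$-sectorial if its numerical range lies in the sector $|\arg z|\le\theta$. For a nonlinear or set-valued $T$, we impose the same condition on tangent planes to the graph (Definition 3). This class contains the subdifferentials, with $\theta=0$, and the $m$-cyclically monotone operators, with $\theta=\pi/m$. It also contains the angle-bounded operators; see [8–10] for these notions. Our results are as follows.

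(a) Suppose that $\Omega\neq\emptyset$, that $T$ is $\theta$-sectorial, and that $\alpha_n>0$ satisfies $\alpha_n\to0$ and $1/\alpha_{n+1}-1/\alpha_n\to0$. If

$$\frac1b-\frac1\nu>\frac1a\tan^2\frac\theta2,\tag{4}$$

then (2) converges in norm to $P_\Omega u$ for every sequence satisfying (3) (Theorem 6).

(b) For $A=0$, condition (4) reads $b/a<\cot^2(\theta/2)$. For general $A$, every such ratio is admissible once the steps are small. Every ratio above $\cot^2(\theta/2)$ fails for a linear problem in the plane (Example 10). In particular, without a restriction on the angle, no pair $a<b$ is admissible.

(c) The angle is decisive for each individual problem. For $0<\theta<\pi/2$, the operator $T$ is $\theta$-sectorial if and only if the convergence in (a) holds under every constant perturbation from the range of $T$ and every equivalent inner product (Theorem 11).

The main tool is the following inequality (Theorem 5). If $T$ is maximal monotone and $\theta$-sectorial, then every closed polygon $(x_j)$ and all $w_j\in Tx_j$ satisfy

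$$\sum_j\langle w_j,x_{j+1}-x_j\rangle\le\sin\theta\,\Big(\sum_j\|w_j\|^2\Big)^{1/2}\Big(\sum_j\|x_{j+1}-x_j\|^2\Big)^{1/2}.\tag{5}$$

The constant is optimal and depends on neither the dimension nor the number of vertices. For $\theta=0$, (5) is Rockafellar's cyclic monotonicity [11]. We know of no earlier version for nonlinear operators and $\theta>0$.

Several ideas in the proofs come from elsewhere. Testing an evolution against a nonlocal multiplier is the method of Zames and Falb [12], and Kaplan [13] used the Hilbert transform in this way for parabolic equations. Our multiplier comes from a mixed boundary value problem, that of a Hall plate with contacts, which Wick [14] treated by conformal mapping. For linear systems, stability criteria that add angles are known as small phase theorems [15]. Placing the anchor on the operator side is the iterative regularization of Bruck [16]; see also [17].

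Iteration (2) has neither the nonexpansive mapping nor the relaxation step of [1, 2], and its anchor weights are more restricted. Remark 17 shows that the nonexpansive mapping cannot be kept when $a<b$. We do not decide the case $b/a=\cot^2(\theta/2)$, and we do not claim that the dependence of (4) on $\nu$ is optimal.

## 2. Preliminaries and Notations

We write $\operatorname{gra}T$ and $\operatorname{ran}T$ for the graph and the range of an operator, and $P_\Omega$ for the metric projection onto $\Omega$. The mapping $A$ is $\nu$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ on $C$. Equivalently,

$$\Big\|Ax-Ay-\frac{x-y}{2\nu}\Big\|\le\frac{\|x-y\|}{2\nu}.\tag{6}$$

For constant $A$ we allow $1/\nu=0$.

The bifunction always satisfies the usual assumptions:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
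- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** ([18, 19]). *For $\lambda>0$ and $x\in\mathcal H$, there is a unique $z=S_\lambda x\in C$ such that $F(z,y)+\lambda^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $S_\lambda$ is firmly nonexpansive.*

Applied in the inner product $\langle\Lambda_n^{-1}\cdot,\cdot\rangle$, this lemma shows that (2) determines $x_{n+1}$ uniquely.

As in [20], we associate with (1) the operator

$$Tx=\{w\in\mathcal H:\ F(x,y)+\langle Ax,y-x\rangle\ge\langle w,y-x\rangle\ \ \forall y\in C\},\qquad x\in C,\tag{7}$$

with $Tx=\emptyset$ outside $C$. It is monotone by (A2), and $T^{-1}0=\Omega$. For $0<\lambda<\nu$, the mapping $z\mapsto S_\lambda(x-\lambda Az)$ is a strict contraction of $C$, and its fixed point satisfies $x\in z+\lambda Tz$. Hence $T$ is maximal monotone by Minty's theorem.

**Lemma 2** ([16], [21, Chapter 23]). *Let $T$ be maximal monotone with $\Omega=T^{-1}0\ne\emptyset$. For $\alpha>0$, the operator $T^\alpha:x\mapsto Tx+\alpha(x-u)$ is maximal monotone and has a unique zero $p_\alpha$. Moreover, $\|p_\alpha-u\|\le\operatorname{dist}(u,\Omega)$, and $p_\alpha\to P_\Omega u$ in norm as $\alpha\to0$.*

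A locally Lipschitz map from an open subset of $\mathbb R^2$ into a Hilbert space is differentiable almost everywhere. Subscripts $s,t$ denote its partial derivatives.

**Definition 3.** Let $0\le\theta<\pi/2$. A monotone operator $T$ is *$\theta$-sectorial* if every locally Lipschitz map $(X,W)$ from an open subset of $\mathbb R^2$ into $\operatorname{gra}T$ satisfies, almost everywhere,

$$|\langle W_s,X_t\rangle-\langle W_t,X_s\rangle|\le\tan\theta\,\big(\langle W_s,X_s\rangle+\langle W_t,X_t\rangle\big).\tag{8}$$

Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. At a point where the derivatives $X'$ and $W'$ exist, write

$$\beta(p,q):=\langle W'p,X'q\rangle=\langle(H+\omega J)p,q\rangle,\qquad p,q\in\mathbb R^2,\tag{9}$$

with $H$ symmetric and $\omega\in\mathbb R$. Monotonicity gives $H\succeq0$, and (8) reads $2|\omega|\le\tan\theta\operatorname{tr}H$.

Recall that $T$ is *$m$-cyclically monotone* if $\sum_{j=1}^m\langle w_j,x_{j+1}-x_j\rangle\le0$ whenever $w_j\in Tx_j$ and $x_{m+1}=x_1$. A monotone $T$ is *angle-bounded with constant $\sigma$* if $\langle w_1-w_3,x_3-x_2\rangle\le\sigma\langle w_1-w_2,x_1-x_2\rangle$ whenever $w_j\in Tx_j$.

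**Lemma 4.** *Sectoriality has the following properties.*

1. *An $m$-cyclically monotone operator with $m\ge3$ is $(\pi/m)$-sectorial. A cyclically monotone operator is $0$-sectorial.*
2. *An angle-bounded operator with constant $\sigma>1/4$ is $\theta$-sectorial for $\tan^2\theta=4\sigma-1$.*
3. *If $T_1$ and $T_2$ are $\theta$-sectorial, and $T_2$ is single-valued and Lipschitz on its domain, then $T_1+T_2$ is $\theta$-sectorial.*
4. *If $T$ is $\theta$-sectorial and $\varepsilon>0$, so is the Yosida approximation, whose graph is $\{(x+\varepsilon w,w):w\in Tx\}$.*

*Proof.* In parts 1 and 2, translate a point of differentiability to the origin. Apply the defining inequality at parameter values $\varepsilon p_j$, with $W(0)$ subtracted from $W$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives the same inequality for $\beta$.

For part 1, we obtain $\sum_j\beta(p_j,p_{j+1}-p_j)\le0$. Take a regular $m$-gon on the unit circle, with either orientation. This gives

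$$2|\omega|\sin(2\pi/m)\le(1-\cos(2\pi/m))\operatorname{tr}H,$$

which is (8) for $\theta=\pi/m$. The second assertion follows as $m\to\infty$.

For part 2, we obtain $\beta(p-q,q)\le\sigma\beta(p,p)$. Take $q=(p+\tau Jp)/2$ with $\tau=\pm\tan\theta$, and sum over the two standard basis vectors $p$. The result is $4\tau\omega\le(4\sigma-1+\tau^2)\operatorname{tr}H=2\tau^2\operatorname{tr}H$, as required.

For part 3, add the inequalities (8) for $(X,T_2X)$ and $(X,W-T_2X)$.

For part 4, replacing $X$ by $X+\varepsilon W$ preserves the left side of (8) and does not decrease the right side. ∎

Problem (1) can be written in any equivalent inner product $\langle M\cdot,\cdot\rangle$. Then $F$ is unchanged, while $A$ and $T$ become $M^{-1}A$ and $M^{-1}T$. The new forward mapping is inverse strongly monotone with constant $\nu/\|M^{-1}\|$. The pairings in (8) keep their values, so sectoriality is unaffected.

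## 3. Algorithm and Its Convergence

Our first task is the circulation inequality.

**Theorem 5.** *Let $T$ be maximal monotone and $\theta$-sectorial, where $0\le\theta<\pi/2$. Then (5) holds for every $N\ge2$ and all $(x_j,w_j)\in\operatorname{gra}T$, $j\in\mathbb Z/N\mathbb Z$. No smaller constant than $\sin\theta$ works for all such operators.*

*Proof.* The case $\theta=0$ follows by a limit, so let $\theta>0$. We may also assume that $T$ is single-valued and Lipschitz on all of $\mathcal H$. Indeed, the Yosida approximation has these properties, is $\theta$-sectorial, and maps $x_j+\varepsilon w_j$ to $w_j$. Inequality (5) for it yields (5) for $T$ as $\varepsilon\to0$.

Put $v_j=x_{j+1}-x_j$. We construct vectors $y_j\in\mathcal H$ such that

$$\sum_j\langle w_j,y_j\rangle\le0,\qquad\sum_j\|v_j-\cos\theta\,y_j\|^2\le\sin^2\theta\sum_j\|v_j\|^2.\tag{10}$$

Then $\sum\langle w_j,v_j\rangle\le\sum\langle w_j,v_j-\cos\theta\,y_j\rangle$, and (5) follows from the Cauchy–Schwarz inequality.

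*Step 1: the vectors $y_j$.* Set $\gamma=\theta/\pi$ and

$$h(\phi)=\tfrac12|\sin(\phi/2)|^{\gamma-1}\cos(\phi/2)^{-\gamma},\qquad0<|\phi|<\pi.$$

This function is positive, even and integrable. For $1\le k\le N-1$, define

$$f_k=\frac kN-\frac12,\qquad\Gamma_k=\frac{\sin\theta}{N}\int_0^\pi e^{if_k\phi}h(\phi)\,d\phi.$$

Then $\Gamma_{N-k}=\overline{\Gamma_k}$. Since $|f_k|<1/2$, we have $\operatorname{Re}\Gamma_k>0$ and

$$\frac{|\operatorname{Im}\Gamma_k|}{\operatorname{Re}\Gamma_k}\le\frac{\int_0^\pi\sin(\phi/2)h(\phi)\,d\phi}{\int_0^\pi\cos(\phi/2)h(\phi)\,d\phi}=\frac{\int_0^{\pi/2}\tan^\gamma\psi\,d\psi}{\int_0^{\pi/2}\tan^{\gamma-1}\psi\,d\psi}=\tan\frac\theta2.$$

The last equality uses $\int_0^{\pi/2}\tan^p\psi\,d\psi=\pi/(2\cos(\pi p/2))$ for $|p|<1$. Thus $\overline{\Gamma_k}/\Gamma_k=e^{i\psi_k}$ with $|\psi_k|\le\theta$.

Let $\zeta=e^{2\pi i/N}$. Because $\sum_jv_j=0$, discrete Fourier expansion gives vectors $c_k$ in the complexification of $\mathcal H$, with $c_{N-k}=\overline{c_k}$, for which the first formula below holds. We define $y_j\in\mathcal H$ by the second:

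$$v_j=\sum_{k=1}^{N-1}c_k\Gamma_k\zeta^{jk},\qquad y_j=\sum_{k=1}^{N-1}c_k\overline{\Gamma_k}\,\zeta^{jk}.\tag{11}$$

Since

$$|1-\cos\theta\,e^{i\psi_k}|^2=1-2\cos\theta\cos\psi_k+\cos^2\theta\le\sin^2\theta,$$

Parseval's identity proves the second inequality in (10).

*Step 2: a harmonic disc through the points $x_j$.* On the open unit disc, using principal branches, put

$$g(z)=(1-z^N)^{\gamma-1}(1+z^N)^{-\gamma},\qquad G(z)=\int_0^zg(\xi)\sum_{k=1}^{N-1}c_k\xi^{k-1}\,d\xi.$$

For $|z|=1$ and $0\le r\le1$, we have $|1\pm r^Nz^N|\ge\frac12|1\pm z^N|$. Hence $|g(rz)|\le2|g(z)|$, and the right side is integrable on the circle. By dominated convergence, the angular derivative of $G(rz)$ converges in $L^1$ as $r\uparrow1$. Also $G(rz)$ converges at each point with $z^N\neq\pm1$. Therefore $G(rz)$ converges uniformly to an absolutely continuous boundary function.

Parametrize the circle by $z=e^{i(2\pi j+\phi)/N}$. Let $I_j^-$ be the arc $-\pi<\phi<0$ and $I_j^+$ the arc $0<\phi<\pi$. On $I_j^\pm$,

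$$1-z^N=2|\sin(\phi/2)|e^{i(\phi\mp\pi)/2},\qquad1+z^N=2\cos(\phi/2)e^{i\phi/2},$$

so $g(z)=\pm i\,e^{\mp i\theta/2}e^{-i\phi/2}h(\phi)$. It follows that

$$\frac{dG}{d\phi}=\mp\frac{e^{\mp i\theta/2}}N\,h(\phi)P_j(\phi)\quad\text{on }I_j^\pm,\qquad P_j(\phi)=\sum_{k=1}^{N-1}c_k\zeta^{jk}e^{if_k\phi}.\tag{12}$$

The terms with indices $k$ and $N-k$ are conjugate, so $P_j$ takes values in the real space $\mathcal H$.

Define

$$X=\operatorname{Im}(e^{-i\theta/2}G)+\text{const},\qquad Y=\operatorname{Im}(e^{i\theta/2}G).$$

By (11) and (12), the boundary values behave as follows.

- On $I_j^-$, the function $X$ is constant and $dY/d\phi=N^{-1}\sin\theta\,hP_j$. The increment of $Y$ is $y_j$.
- On $I_j^+$, the function $Y$ is constant and $dX/d\phi=N^{-1}\sin\theta\,hP_j$. The increment of $X$ is $v_j$.

We can therefore choose the constant so that $X=x_j$ on $I_j^-$ for every $j$.

*Step 3: Green's formula.* Write $z=s+it$ and $Z=\operatorname{Re}(e^{-i\theta/2}G)$. Up to a constant, $Y=\cos\theta\,X+\sin\theta\,Z$. The Cauchy–Riemann equations $Z_s=X_t$ and $Z_t=-X_s$ give

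$$Y_s=\cos\theta\,X_s+\sin\theta\,X_t,\qquad Y_t=\cos\theta\,X_t-\sin\theta\,X_s.$$

The map $W=T\circ X$ is locally Lipschitz. By (8), almost everywhere,

$$\langle W_s,Y_t\rangle-\langle W_t,Y_s\rangle=\cos\theta\big(\langle W_s,X_t\rangle-\langle W_t,X_s\rangle\big)-\sin\theta\big(\langle W_s,X_s\rangle+\langle W_t,X_t\rangle\big)\le0.$$

Green's formula yields $\oint_{|z|=r}\langle W,dY\rangle\le0$ for $r<1$. As $r\uparrow1$, the function $W$ converges uniformly and the angular derivative of $Y$ converges in $L^1$. The inequality therefore holds on the unit circle. There $dY=0$ on $I_j^+$ and $W=w_j$ on $I_j^-$, so the integral equals $\sum_j\langle w_j,y_j\rangle$. This completes the proof of (10).

*Optimality.* On $\mathbb R^2=\mathbb C$, the rotation $Tx=e^{i\theta}x$ is $\theta$-sectorial. For $x_j=\zeta^j$, we have $\langle w_j,v_j\rangle=\sin(\theta-\pi/N)\|w_j\|\|v_j\|$, and the norms do not depend on $j$. Let $N\to\infty$. ∎

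We return to iteration (2). For $n\ge1$, put $v_n=x_{n-1}-x_n$. In terms of the operator (7), the iteration is equivalent to

$$t_n:=\Lambda_{n-1}^{-1}v_n-(Ax_{n-1}-Ax_n)-\alpha_{n-1}(x_{n-1}-u)\in Tx_n.\tag{13}$$

**Theorem 6.** *Let $F$ satisfy (A1)–(A4), let $A$ be $\nu$-inverse strongly monotone, and let $\Omega\ne\emptyset$. Assume that the operator (7) is $\theta$-sectorial, where $0\le\theta<\pi/2$, and that $a,b$ satisfy (4). Suppose that*

$$\alpha_n>0,\qquad\alpha_n\to0,\qquad\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\to0.\tag{14}$$

*Then, for all $x_0\in C$ and $u\in\mathcal H$ and every sequence $(\Lambda_n)$ satisfying (3), the iterates (2) converge in norm to $P_\Omega u$.*

For example, $\alpha_n=(n+1)^{-p}$ satisfies (14) when $0<p<1$. The operators $\Lambda_n$ may depend on the iterates in any way.

The proof uses two lemmas. The first extends Theorem 5 to paths that are not closed.

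**Lemma 7.** *Let $T$ be maximal monotone, $\theta$-sectorial and $\alpha$-strongly monotone, with $\alpha>0$. Let $(x_n,w_n)\in\operatorname{gra}T$ for $0\le n\le N$, and put $v_n=x_{n-1}-x_n$. Then, for every $\mu>0$,*

$$\mu^2\cos^2\theta\sum_{n=1}^N\|v_n\|^2\le\sum_{n=1}^N\|w_n-\mu v_n\|^2+4\Big(1+\frac\mu\alpha\Big)\|w_0\|^2.\tag{15}$$

*Proof.* Define

$$Q(w,v)=\mu^2\cos^2\theta\,\|v\|^2-\|w-\mu v\|^2=2\mu\langle w,v\rangle-\|w\|^2-\mu^2\sin^2\theta\,\|v\|^2.$$

On a closed polygon, pair the value $w$ at each vertex with the edge $v$ leaving it. By (5), the sum of the resulting terms $Q(w,v)$ is nonpositive.

We close the path with two proximal point sequences. Starting from $(z_0,r_0)=(x_0,w_0)$, define $(z_{k+1},r_{k+1})\in\operatorname{gra}T$ by $r_{k+1}=\mu(z_k-z_{k+1})$. Strong monotonicity gives $\langle r_k-r_{k+1},r_{k+1}\rangle\ge(\alpha/\mu)\|r_{k+1}\|^2$. Hence

$$\|r_{k+1}\|\le(1+\alpha/\mu)^{-1}\|r_k\|.$$

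Define $(z_k',r_k')$ in the same way, starting from $(x_N,w_N)$. Then $r_k,r_k'\to0$ and $\alpha\|z_k-z_k'\|\le\|r_k-r_k'\|\to0$.

Consider the closed polygon

$$x_N,\ x_{N-1},\ \dots,\ x_0=z_0,\ z_1,\ \dots,\ z_K,\ z_K',\ \dots,\ z_1',\ z_0'=x_N.$$

Its vertices contribute as follows.

- The vertex $x_n$, $1\le n\le N$, contributes $Q(w_n,v_n)$.
- The vertex $z_k$, $0\le k<K$, contributes at least $-\|r_k+r_{k+1}\|^2\ge-4\|r_k\|^2$.
- The contribution of $z_K$ tends to zero as $K\to\infty$.
- The vertex $z_k'$, $1\le k\le K$, contributes $Q(r_k',r_k'/\mu)\ge0$.

Letting $K\to\infty$, we get

$$\sum_{n=1}^NQ(w_n,v_n)\le4\sum_{k\ge0}\|r_k\|^2\le4(1+\mu/\alpha)\|w_0\|^2.\qquad∎$$

**Lemma 8.** *Let $T$ be maximal monotone and $\theta$-sectorial with $\Omega=T^{-1}0\neq\emptyset$. Let $(\alpha_n)$ satisfy (14), and let $0\le\rho<\mu\cos\theta$. Suppose that, for all $n\ge1$, some $t_n\in Tx_n$ satisfies*

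$$\|t_n+\alpha_{n-1}(x_{n-1}-u)-\mu v_n\|\le\rho\|v_n\|,\qquad v_n=x_{n-1}-x_n.\tag{16}$$

*Then $x_n\to P_\Omega u$ in norm.*

*Proof.* By Lemmas 2 and 4, each $T^\alpha$ satisfies the assumptions of Lemma 7. Put

$$R=\operatorname{dist}(u,\Omega),\qquad w_n^\alpha=t_n+\alpha(x_n-u)\in T^\alpha x_n,\qquad e_n=\|w_n^{\alpha_n}\|/\alpha_n.$$

Strong monotonicity gives $\alpha\|x_n-p_\alpha\|\le\|w_n^\alpha\|$. Therefore

$$\|x_n-p_{\alpha_n}\|\le e_n,\qquad\alpha\|x_n-u\|\le\alpha R+\|w_n^\alpha\|.\tag{17}$$

We freeze the anchor weight on a window of indices. Let $K\ge1$ be a constant to be chosen. For an index $k$, put

$$\alpha=\alpha_k,\qquad N=\lceil K/\alpha\rceil,\qquad\eta=\eta_k=\max_{k\le n\le k+N}|\alpha_n/\alpha-1|.$$

For large $k$, we have $\alpha\le1$ and $K\le N\alpha\le2K$. On the window,

$$|\alpha/\alpha_n-1|\le2K\sup_{j\ge k}|1/\alpha_{j+1}-1/\alpha_j|.$$

Thus $\eta_k\to0$, and we may assume $\eta\le1/3$.

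For $k<n\le k+N$, write

$$w_n^\alpha-\mu v_n=\big[t_n+\alpha_{n-1}(x_{n-1}-u)-\mu v_n\big]-\alpha_{n-1}v_n+(\alpha-\alpha_{n-1})(x_n-u).$$

By (16) and (17),

$$\|w_n^\alpha-\mu v_n\|\le(\rho+2\alpha)\|v_n\|+\eta\|w_n^\alpha\|+\eta\alpha R.$$

Let $\mathsf V$, $\mathsf W$ and $\mathsf D$ be the $\ell^2$ norms of $(v_n)$, $(w_n^\alpha)$ and $(w_n^\alpha-\mu v_n)$ over $k<n\le k+N$. Then

$$\mathsf D\le(\rho+2\alpha)\mathsf V+\eta\mathsf W+\eta\alpha R\sqrt N,\qquad\mathsf W\le\mu\mathsf V+\mathsf D.$$

Put $\rho'=(\rho+\mu\cos\theta)/2$. For large $k$, these two inequalities give

$$\mathsf D\le\rho'\mathsf V+2\eta\alpha R\sqrt N.$$

On the other hand, Lemma 7 for $T^\alpha$, started at $(x_k,w_k^\alpha)$, gives

$$\mu\cos\theta\,\mathsf V\le\mathsf D+2\sqrt{(1+\mu)\alpha}\;e_k.$$

Since $\rho'<\mu\cos\theta$, we conclude that, for all large $k$,

$$\max(\mathsf V,\mathsf W)\le c\big(\sqrt\alpha\,e_k+\eta\alpha R\sqrt N\big).\tag{18}$$

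The constant $c$ depends only on $\mu,\rho,\theta$, and not on $K$. We now fix $K\ge\max(1,16c^2)$.

Some index $k'\in(k,k+N]$ satisfies

$$\|w_{k'}^\alpha\|\le\mathsf W/\sqrt N\le c\alpha\big(e_k/\sqrt K+\eta R\big).$$

By (17), $\|w_{k'}^{\alpha_{k'}}\|\le(1+\eta)\|w_{k'}^\alpha\|+\eta\alpha R$. Dividing by $\alpha_{k'}\ge(1-\eta)\alpha$ gives

$$e_{k'}\le\tfrac12e_k+2(c+1)R\eta_k.\tag{19}$$

Moreover, for $k\le n\le k'$, inequality (18) gives

$$\|x_n-x_k\|\le\sqrt N\,\mathsf V\le c\big(\sqrt{2K}\,e_k+2KR\eta_k\big).\tag{20}$$

Start from a large $k_0$ and set $k_{j+1}=k_j'$. By (19), $e_{k_j}\to0$. By (17) and Lemma 2, $x_{k_j}\to P_\Omega u$. Finally, (20) extends this convergence to the whole sequence. ∎

*Proof of Theorem 6.* Set

$$\mu=\frac12\Big(\frac1a+\frac1b-\frac1\nu\Big),\qquad\rho=\frac12\Big(\frac1a-\frac1b+\frac1\nu\Big).\tag{21}$$

Since $\tan^2(\theta/2)=(1-\cos\theta)/(1+\cos\theta)$, condition (4) is equivalent to $\rho<\mu\cos\theta$. By (3),

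$$\Big\|\Lambda_{n-1}^{-1}-\frac12\Big(\frac1a+\frac1b\Big)I\Big\|\le\frac12\Big(\frac1a-\frac1b\Big).$$

Together with (6), this shows that the vectors (13) satisfy (16). Lemma 8 applies. ∎

We turn to necessity. The next lemma converts a suitable polygon into a periodic run of (2).

**Lemma 9.** *Let $T$ be the operator (7). Let $(\xi_j,w_j)\in\operatorname{gra}T$ for $j\in\mathbb Z/N\mathbb Z$, and put $d_j=\xi_{j+1}-\xi_j$. Suppose that $\mu>0$, $0<\delta<1$ and*

$$\|w_j+A\xi_{j+1}-A\xi_j-\mu d_j\|<\delta\mu\|d_j\|\quad\text{for all }j.\tag{22}$$

*Put $a=1/(\mu(1+\delta))$ and $b=1/(\mu(1-\delta))$. For each $u$ there is $\bar\alpha>0$ such that, whenever $0\le\alpha_n\le\bar\alpha$ for all $n$, some run of (2) satisfying (3) is periodic and nonconstant.*

*Proof.* Inequality (22) forces $d_j\ne0$. We traverse the polygon backwards. By (13), the step from $\xi_{j+1}$ to $\xi_j$ at time $n$ occurs if $\Lambda_n^{-1}d_j=\mu d_j+q$, where

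$$q=w_j+A\xi_{j+1}-A\xi_j-\mu d_j+\alpha_n(\xi_{j+1}-u).$$

For small $\bar\alpha$, we have $\|q\|\le\delta\mu\|d_j\|$. A suitable multiple of a reflection, or of the identity, is a self-adjoint operator $E$ with $Ed_j=q$ and $\|E\|=\|q\|/\|d_j\|$. Take $\Lambda_n=(\mu I+E)^{-1}$. ∎

The weights $\alpha_n=\bar\alpha(n+1)^{-1/2}$ satisfy (14), so these periodic runs occur with admissible anchors.

**Example 10.** Let $0<\theta<\pi/2$ and $b/a>\cot^2(\theta/2)$. Put

$$\mu=\tfrac12(1/a+1/b),\qquad\delta=\frac{b-a}{b+a}>\cos\theta.$$

On $C=\mathbb R^2=\mathbb C$, consider the $\theta$-sectorial operator $Tx=ce^{i\theta}x$ with $c=2\pi\mu\sin\theta/N$. It arises from $A=0$ and $F(x,y)=\langle Tx,y-x\rangle$. It also arises from $F=0$ and $A=T$, which is $\nu$-inverse strongly monotone for any prescribed finite $\nu$ once $N$ is large.

Take $\xi_j=e^{2\pi ij/N}$. As $N\to\infty$,

$$\frac{\|T\xi_j-\mu d_j\|}{\mu\|d_j\|}\to|1+i\sin\theta\,e^{i\theta}|=\cos\theta,\qquad\frac{\|A\xi_{j+1}-A\xi_j\|}{\|d_j\|}\le c\to0.$$

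So (22) holds for large $N$, and Lemma 9 gives a nonconvergent run. Any pair $a<b$ is covered by taking $\theta$ close to $\pi/2$.

The same obstruction occurs in every operator that is not $\theta$-sectorial.

**Theorem 11.** *Let $F$ satisfy (A1)–(A4), let $A$ be inverse strongly monotone, and let $T$ be the operator (7). For $0<\theta<\pi/2$, the following are equivalent.*

1. *$T$ is $\theta$-sectorial.*
2. *For every $w^*\in\operatorname{ran}T$ and every equivalent inner product, iteration (2) for the data $(F,A-w^*)$ converges in norm for all $x_0$, $u$ and all parameters satisfying (3), (4) and (14). Here the iteration, the bounds (3) and the constant $\nu$ refer to the chosen inner product.*

*Proof.* The operator of $(F,A-w^*)$ is $T-w^*$. It has a zero, and it is $\theta$-sectorial if $T$ is. Thus statement 1 implies statement 2 by Theorem 6 and the end of Section 2.

Suppose that $T$ is not $\theta$-sectorial. Then some map $(X,W)$ into $\operatorname{gra}T$ is differentiable at the origin and has $2|\omega|>\tan\theta\operatorname{tr}H$ there, in the notation of (9).

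*Normalizing the tangent plane.* A linear change of parameters $L$ replaces $H$ by $L^{\mathsf T}HL$ and $\omega$ by $\omega\det L$. We use it to arrange $\omega=1$, together with one of the following.

- If $H$ is invertible, the new $H$ equals $\eta I$. In terms of the original data, $\eta=\sqrt{\det H}/|\omega|\le\operatorname{tr}H/(2|\omega|)<\cot\theta$. Put $\mu_0=1+\eta^2$ and $\delta_0=\eta/\sqrt{1+\eta^2}$.
- If $H$ is singular, the new $H$ can be made arbitrarily small. Arrange $\|H\|<\cos\theta$, and put $\mu_0=1$ and $\delta_0=\|H\|$.

In both cases $\delta_0<\cos\theta$, and

$$|(H+J)p-\mu_0Jp|\le\delta_0\mu_0\quad\text{for }|p|=1.\tag{23}$$

Since $H+J$ is invertible, (9) shows that $X'$ is injective.

*Choosing the inner product.* Let $\Pi$ be the orthogonal projection onto $(X'\mathbb R^2)^\perp$. For $\tau>0$, define an equivalent inner product by

$$[X'q+z,\,X'q'+z']=\langle q,q'\rangle+\tau\langle z,z'\rangle,\qquad z,z'\perp X'\mathbb R^2,$$

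and denote its norm by $\|\cdot\|_\tau$. Define $w^\sharp$ by $[w^\sharp,\cdot]=\langle w,\cdot\rangle$. By (9),

$$(W'p)^\sharp=X'(H+J)p+\tau^{-1}\Pi W'p.$$

The last term has $\|\cdot\|_\tau$-norm at most $\tau^{-1/2}\|W'p\|$. Fix $\delta_0<\delta_1<\delta<\cos\theta$. By (23), we can fix $\tau$ so large that

$$\|(W'p)^\sharp-\mu_0X'Jp\|_\tau\le\delta_1\mu_0,\qquad\|X'Jp\|_\tau=1\qquad\text{for }|p|=1.\tag{24}$$

*Constructing the polygon.* Put $w^*=W(0)$ and

$$p_j=\Big(\cos\frac{2\pi j}N,\sin\frac{2\pi j}N\Big),\qquad\xi_j=X(\varepsilon p_j),\qquad w_j=(W(\varepsilon p_j)-w^*)^\sharp,\qquad\mu=\frac{\mu_0N}{2\pi}.$$

For fixed $N$, as $\varepsilon\to0$,

$$\frac{w_j}\varepsilon\to(W'p_j)^\sharp,\qquad\frac{\mu d_j}\varepsilon\to\mu X'(p_{j+1}-p_j)=\mu_0X'Jp_j+O(1/N).$$

The forward mapping is Lipschitz in the new norm, so its increment along $d_j$ has norm $O(1/N)\,\mu\|d_j\|_\tau$. By (24), inequality (22) holds in the new inner product for every large $N$, provided $\varepsilon$ is then taken small enough.

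Lemma 9 gives nonconstant periodic runs with weights satisfying (14) and with

$$\frac ba=\frac{1+\delta}{1-\delta}<\cot^2\frac\theta2.$$

This ratio is fixed, and $b\to0$ as $N\to\infty$. Hence (4) holds for large $N$, and statement 2 fails. ∎

## 4. Applications

We now specialize the results. For an equilibrium problem, that is, for $A=0$, only the ratio $b/a$ is restricted.

**Corollary 12.** *Let $A=0$, let $F$ satisfy (A1)–(A4), and let $\Omega\neq\emptyset$. Suppose that, for some $m\ge3$, we have $\sum_{j=1}^mF(x_j,x_{j+1})\le0$ for all $x_1,\dots,x_m\in C$, where $x_{m+1}=x_1$. If (3) and (14) hold and*

$$b/a<\cot^2\frac\pi{2m},$$

*then (2) converges in norm to $P_\Omega u$. This threshold cannot be raised for any $m$.*

*Proof.* By (7), $T$ is $m$-cyclically monotone. Apply Lemma 4 and Theorem 6. The rotation by $\pi/m$ is $m$-cyclically monotone [8, 22], so Example 10 proves the last assertion. ∎

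The threshold is $3$ for $m=3$ and $3+2\sqrt2$ for $m=4$. It grows like $4m^2/\pi^2$.

For $F=0$, problem (1) is a variational inequality. Let $P_C^\Lambda$ denote the projection onto $C$ in the inner product $\langle\Lambda^{-1}\cdot,\cdot\rangle$. Then (2) becomes

$$x_{n+1}=P_C^{\Lambda_n}\big(x_n-\Lambda_n(Ax_n+\alpha_n(x_n-u))\big).\tag{25}$$

**Corollary 13.** *Let $F=0$ and $\Omega\ne\emptyset$. Let $A$ be $\nu$-inverse strongly monotone on $C$ and Fréchet differentiable near $C$. Suppose that, for some $0\le\theta<\pi/2$, all $x\in C$ and all $p,q\in\mathcal H$,*

$$|\langle A'(x)p,q\rangle-\langle A'(x)q,p\rangle|\le\tan\theta\,\big(\langle A'(x)p,p\rangle+\langle A'(x)q,q\rangle\big).$$

*Under (3), (4) and (14), the sequence (25) converges in norm to $P_\Omega u$.*

*Proof.* Here $T$ is the sum of $A$ and the normal cone operator of $C$. The first is $\theta$-sectorial by the chain rule, and the second is cyclically monotone. Apply Lemma 4 and Theorem 6. ∎

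If $C$ is a product of strategy sets and $\Lambda_n$ is scalar on each factor, then $P_C^{\Lambda_n}=P_C$. Under the assumptions of Corollary 13, each player may therefore choose any step size in $[a,b]$ in each round.

For convex minimization the ratio is unrestricted.

**Corollary 14.** *Let $f:\mathcal H\to\mathbb R$ be convex with $(1/\nu)$-Lipschitz gradient, and suppose that $f$ attains its minimum on $C$. If (3) and (14) hold with $0<a\le b<\nu$, then (25) with $A=\nabla f$ converges in norm to the minimizer on $C$ nearest to $u$.*

*Proof.* The gradient is $\nu$-inverse strongly monotone by [10], and $T$ is cyclically monotone. Apply Theorem 6 with $\theta=0$. ∎

Rockafellar [23] allowed relative errors in the proximal point algorithm when the tolerances are summable. Solodov and Svaiter [24] added a projection step in order to admit a constant tolerance. For sectorial problems, the anchored iteration admits a constant tolerance without such a step.

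**Corollary 15.** *Let $A=0$, let $F$ satisfy (A1)–(A4), let $\Omega\ne\emptyset$, and let the operator (7) be $\theta$-sectorial. Fix $\lambda>0$ and $0\le\delta<\cos\theta$. If (14) holds and*

$$x_{n+1}=S_\lambda\big(\alpha_nu+(1-\alpha_n)x_n+\epsilon_n\big),\qquad\|\epsilon_n\|\le\delta\|x_{n+1}-x_n\|,$$

*then $x_n\to P_\Omega u$ in norm.*

*Proof.* Apply Lemma 8 with $\mu=1/\lambda$, $\rho=\delta/\lambda$ and weights $\alpha_n/\lambda$. ∎

Under strong monotonicity the anchor is unnecessary, and the convergence is linear.

**Corollary 16.** *Let the operator (7) be $\theta$-sectorial and $\alpha$-strongly monotone, with $\alpha>0$ and zero $x^*$. Assume (3) and (4), and take $\alpha_n=0$ in (2). Then, with $\mu,\rho$ as in (21),*

$$\|x_n-x^*\|^2=O\Big(\Big(\frac L{1+L}\Big)^n\Big),\qquad L=\frac{4(1+\mu/\alpha)(\mu+\rho)^2}{\mu^2\cos^2\theta-\rho^2}.$$

*Proof.* As in the proof of Theorem 6, $\|t_n-\mu v_n\|\le\rho\|v_n\|$. Put $\Sigma_k=\sum_{n\ge k}\|v_n\|^2$. Lemma 7, started at $(x_k,t_k)$, gives $\Sigma_{k+1}\le L\|v_k\|^2$. Hence these sums are finite and $\Sigma_{k+1}\le L\Sigma_k/(1+L)$. Finally, $\alpha\|x_k-x^*\|\le\|t_k\|\le(\mu+\rho)\Sigma_k^{1/2}$. ∎

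**Remark 17.** Two features of (2) are needed even when $\theta=0$. In both examples, $F=0$ and $C=\mathcal H$.

*The anchor cannot be omitted.* On $\mathbb R\times\ell^2$, let $A(\xi,y)=(0,Dy)$ with $D=\operatorname{diag}(4^{-k})_{k\ge1}$. Start from $y_0=(1/k)_{k\ge1}$ and take $\alpha_n=0$. For $0<\varepsilon<1$, put

$$\Lambda_n=I+\varepsilon(e\otimes q_n+q_n\otimes e),\qquad e=(1,0),\qquad q_n=Ax_n/\|Ax_n\|.$$

Then $y_n=(I-D)^ny_0$ and $\xi_{n+1}=\xi_n-\varepsilon\|Dy_n\|$. For $n\le4^k$, we have $\|Dy_n\|\ge4^{-k}/(4k)$. Thus $\sum_n\|Dy_n\|=\infty$, and the iterates are unbounded.

*An arbitrary nonexpansive mapping cannot be applied after each step.* Let $a<b$. On $\mathbb R^2$, take $A=\operatorname{diag}(\varepsilon,0)$ and the constant step

$$\Lambda=\frac12\begin{pmatrix}b+a&b-a\\b-a&b+a\end{pmatrix}.$$

For small $\varepsilon>0$, the matrix $I-\Lambda A$ has determinant in $(0,1)$ and norm greater than $1$. By polar decomposition, there is a rotation $S$ such that $S(I-\Lambda A)$ is symmetric with eigenvalues $\lambda_1>1>\lambda_2>0$. Take $u=0$ and $\sup_n\alpha_n$ small. The matrices $S(I-\Lambda A-\alpha_n\Lambda)$ then preserve and expand a cone around the first eigenvector. Some runs are therefore unbounded, although $0\in\operatorname{Fix}(S)\cap\Omega$.
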